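\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Linear Lower Bounds on the Number of Rounds of Deterministic Hessian-Free and Parallel Methods in Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-difference Newton method in $\R^n$ replaces each Hessian by a batch of $n+1$ gradients. We ask whether better placed points, or much larger batches, can reduce the number of rounds. For deterministic methods, we prove that they essentially cannot. Let each round contain up to $\exp(n^{1/50})$ queries, each revealing all local information about the objective. After $k<n/3$ rounds, the worst-case error on convex functions with Lipschitz continuous Hessians is still $\Omega(k^{-7/2}/\ln^2k)$. It is $\Omega(k^{-2})$ for Lipschitz gradients and $\Omega(k^{-1/2})$ for Lipschitz functions. Apart from the logarithm, these are the optimal sequential rates, and the range of $k$ extends to the scale at which cutting-plane methods take over. Earlier parallel lower bounds reached only $k\approx\sqrt n$. For Nemirovski's problem of 1994 on the cube, with polynomial batches, we raise the deterministic lower bound from $n^{1/3-o(1)}\ln(1/\varepsilon)$ to $n^{1-o(1)}\ln(1/\varepsilon)$ rounds, which is the optimal exponent. It follows that the known parallel speedups by randomized smoothing cannot be derandomized. The proofs rest on an inequality for Markov chains with few states.

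\vspace{0.5em}
\noindent{\bf keywords} Hessian-free, parallel convex optimization, lower complexity bounds, derandomization
\end{abstract}

\section{Introduction}

Newton-type methods minimize a convex function $f:\R^n\to\R$ in few iterations, at the price of computing second derivatives. If the Hessian is Lipschitz continuous, the regularized Newton method has error $\cO(k^{-2})$ after $k$ iterations \cite{Mis}. Acceleration improves this to $\cO(k^{-7/2})$ \cite{MS,KG,CHJJS}, which is optimal in high dimension for methods that query one point at a time \cite{ASS}.

Hessian-free methods obtain curvature from differences of gradients \cite{GGS,DG}. Our starting point is the method of Maia, Nascimento, Santos and Silva \cite{MNSS}, which combines gradient regularization with forward differences on the points $x,x+he_1,\dots,x+he_n$. Its purpose is to recover the iteration count of a second-order method from gradients alone. The $n+1$ gradients can be evaluated simultaneously, so they form a single \emph{round} of queries.

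A finite-difference scheme is free to do more than imitate the Hessian. It can use long steps, adapt its directions, and add many more points. It then sees features of $f$ that no derivative at $x$ reveals, and the sequential lower bounds no longer apply: they hide a direction orthogonal to all past queries, whereas one batch may already span $\R^n$. With \emph{random} points, this freedom is known to be useful. For Lipschitz functions in the Euclidean norm, Gaussian smoothing gives accuracy $\varepsilon$ in $\widetilde\cO(n^{1/3}\varepsilon^{-2/3})$ rounds \cite{BJLLS}, improving on \cite{DBW}. The same bound holds in the maximum norm \cite{CGJS}. Here $\widetilde\cO$ hides logarithmic factors. We ask whether any deterministic design can achieve a similar gain.

This is a form of a question of Nemirovski \cite{Nem94}. Minimizing a convex function $f:[-1,1]^n\to[0,1]$ takes $\Theta(n\ln(1/\varepsilon))$ sequential queries \cite{NY}. With $Q$ queries per round, he proved a lower bound of order $(n/\ln(2nQ))^{1/3}\ln(1/\varepsilon)$ rounds, which left a gap between $n^{1/3}$ and $n$. His argument was later adapted to other geometries and smoothness classes \cite{BS,DiG,GKNS}, in dimension at least of order $k^3$. Bubeck, Jiang, Lee, Li and Sidford \cite{BJLLS} added a convex ``wall'' to the construction. They showed that the subgradient method is optimal on the Euclidean ball up to about $\sqrt n$ rounds. These arguments also apply to randomized methods, and to our knowledge no stronger bound had been published for deterministic minimization.

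In this paper we determine the deterministic complexity, up to small factors, in each of these settings. The contributions are the following.
\begin{itemize}
\item {\bf Lipschitz Hessians:} With $n+1\le Q\le\exp(n^{1/50})$ values and gradients per round, the optimal number of rounds is
\[
\min\big\{(HD^3/\varepsilon)^{2/7},\ n\ln(HD^3/\varepsilon)\big\}
\]
up to a factor $\cO(\ln n)$. Here $H$ is the Lipschitz constant and $D$ is the radius of the initial sublevel set (Corollary~\ref{cor:hess}).

\item {\bf Lipschitz Functions and Gradients:} For $k<n/3$ rounds, such batches improve the error of the subgradient method and of the accelerated gradient method by at most a constant factor (Theorem~\ref{thm:main}).

\item {\bf Nemirovski's Problem:} On the cube, $n^{1-o(1)}\ln(1/\varepsilon)$ rounds are necessary for every $\varepsilon\le1/32$, whenever $\ln Q\le n^{o(1)}$ (Theorem~\ref{thm:cube}).

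\item {\bf Necessity of Randomness:} Together with \cite{BJLLS,CGJS}, these bounds separate deterministic from randomized methods. Up to factors $n^{o(1)}$, the separation is at least $n$ against $n^{2/3}$ rounds in the Euclidean norm, and $n$ against $n^{1/3}$ on the cube (Corollary~\ref{cor:sep}).
\end{itemize}

The idea of the proof is as follows. Nemirovski reveals one linear function per round. He lowers each new function enough to hide it from the earlier queries, and these losses add up until they exhaust the optimality gap. We instead tilt the new linear function separately at every query point, and place it as high as the earlier answers permit. The accumulated loss then equals the gain of a Markov chain that runs backwards through the query points. We show that a chain with few states moves, at each step, almost inside a subspace of small dimension. A generic direction is nearly orthogonal to every such subspace spanned by queries, so the chain gains almost nothing.

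Several tools are borrowed. The resisting oracle, the staircase of linear functions and the restarts come from \cite{NY,Nem94}. Local smoothing of hard instances comes from \cite{GN}, and its use with a smooth maximum from \cite{GKNS}. We also use Maurey's sampling argument \cite{Pis} and Spencer's hyperbolic cosine potential \cite{Spe}. The tilted functions play the role of the wall in \cite{BJLLS}. A related one-round obstruction is Matou\v{s}ek's lower bound for weak $\varepsilon$-nets \cite{Mat}.

Section~2 fixes the model and proves two auxiliary lemmas. Section~3 contains the inequality for Markov chains. Section~4 presents and analyzes the adversary. Section~5 derives the complexity bounds.

\section{Preliminary Results}

This section describes the problems and the methods that we consider. The main problem is
\[
\min_{x\in\R^n}f(x),
\]
with optimal value $f^*$ and starting point $0$. Given $p\in\{0,1,2\}$ and $H,D>0$, we make the following assumptions, in which the norm is Euclidean.

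\medskip
\noindent{\bf Assumption A:} $f$ is convex and its derivative of order $p$ is $H$-Lipschitz continuous. For $p=0$, this refers to $f$ itself.

\noindent{\bf Assumption B:} Every $x$ with $f(x)\le f(0)$ satisfies $\|x\|\le D$.

\noindent{\bf Assumption C:} The method is deterministic. In each round it selects at most $Q$ points, using the earlier answers, and receives the germ of $f$ at each of them. After $k\ge1$ rounds it returns a point $\hat x$.
\medskip

Two functions have the same germ at a point if they agree on some neighborhood of it. Thus the answers determine the values, the subgradients and all existing derivatives at the query points. Computation between rounds is unrestricted. The method of \cite{MNSS} satisfies Assumption C with $Q=n+1$ and two rounds per trial step.

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. We assume that $n\ge n_0$ for a sufficiently large absolute constant $n_0$. We do not optimize these constants or the exponent $1/50$.

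A seminorm $|\cdot|$ on $\R^n$ is called \emph{$\tau$-regular} if
\begin{equation}\label{eq:type}
\E\Big|\frac1\nu\sum_{i=1}^\nu X_i-\E X_1\Big|\le\frac{\tau}{\sqrt\nu}
\end{equation}
for all $\nu\ge1$ and all independent, identically distributed, finitely supported random vectors with $|X_i|\le1$. The Euclidean norm composed with an orthogonal projection is $1$-regular, by computing the variance. The norm $\|\cdot\|_\infty$ is $\sqrt{2\ln(2n)}$-regular, by Hoeffding's lemma.

A vector $v$ is called \emph{$(\beta,K)$-incoherent} with a finite set $S$, in the seminorm $|\cdot|$, if $|\ip vx|\le\beta|x|$ for every linear combination $x$ of at most $K$ points of $S$. Such vectors can be found by random sampling.

\begin{lemma}\label{lem:inc}
Let $v$ be a random vector such that
\begin{equation}\label{eq:tail}
\Pb\big(|\ip vx|>s|x|\big)\le2e^{-ms^2/2},\qquad x\in\R^n,\ s>0.
\end{equation}
If $K\ge2$ and $\beta^2\ge8K\ln(10\,\#S)/m$, then $v$ is $(\beta,K)$-incoherent with $S$ with positive probability.
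\end{lemma}

\begin{proof}
Letting $s\to\infty$ shows that $v$ is almost surely orthogonal to the kernel of the seminorm. There are at most $(\#S)^K$ subspaces to consider. The unit ball of each has a $1/2$-net with at most $5^K$ points. If $|\ip vx|\le\beta/2$ on the net, then $|\ip vx|\le\beta$ on the ball. Hence the probability of failure is at most $2(5\,\#S)^Ke^{-m\beta^2/8}\le2^{1-K}<1$.
\end{proof}

We also need a smooth maximum that ignores its small arguments completely. The following one is a normalization of the Tsallis-regularized maximum; see \cite{PNM}. For $\gamma>0$, $q\ge4$ and $a\in\R^N$ with $\ln N\le q-1$, put
\[
\sigma_{\gamma,q}(a):=\min_{s\in\R}\Big\{s+\frac\gamma q\sum_{i=1}^N\Big(\frac{a_i-s}{\gamma}\Big)_+^q\Big\}.
\]

\begin{lemma}\label{lem:smax}
The function $\sigma=\sigma_{\gamma,q}$ has the following properties.
\begin{itemize}
\item[(a)] It is convex and of class $C^3$, its gradient is a probability vector, and $|\sigma(a)-\max_ia_i|\le\gamma$.
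\item[(b)] Deleting entries smaller than $\max_ia_i-\gamma$ does not change its value.
\item[(c)] If $a(\cdot)$ is a $C^3$ curve with $\|a^{(j)}\|_\infty\le b_j$ for $j=1,2,3$, then
\[
|(\sigma\circ a)''|\le b_2+\frac{Cqb_1^2}{\gamma},\qquad
|(\sigma\circ a)'''|\le b_3+\frac{Cqb_1b_2}{\gamma}+\frac{Cq^2b_1^3}{\gamma^2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The minimized expression is jointly convex in $(a,s)$. With $\xi_i=((a_i-s)/\gamma)_+$, the minimizer $s$ is the unique solution of $\sum_i\xi_i^{q-1}=1$. Thus $\xi_i\le1$ and $\max_ia_i-\gamma\le s<\max_ia_i$, which gives the approximation bound. By the implicit function theorem, $s$ is a $C^2$ function of $a$. So is $\partial_i\sigma=\xi_i^{q-1}$.

(b) The deleted entries have $\xi_i=0$, so the same $s$ remains optimal.

(c) For $h\in\R^N$, the derivative of $s$ along $h$ is $\bar h=\sum_i\xi_i^{q-2}h_i/\sum_i\xi_i^{q-2}$. Using $\sum_i\xi_i^{q-2}(h_i-\bar h)=0$, we find
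\[
\nabla^2\sigma[h,h]=\frac{q-1}{\gamma}\sum_i\xi_i^{q-2}(h_i-\bar h)^2,\qquad
\nabla^3\sigma[h,h,h]=\frac{(q-1)(q-2)}{\gamma^2}\sum_i\xi_i^{q-3}(h_i-\bar h)^3.
\]
H\"older's inequality gives $\sum_i\xi_i^{q-2}\le\sum_i\xi_i^{q-3}\le N^{2/(q-1)}\le e^2$. Since $|h_i-\bar h|\le2\|h\|_\infty$, the claim follows from the chain rule, with the Cauchy--Schwarz inequality for the mixed term.
\end{proof}

\section{An inequality for Markov chains with few states}

In this section we show that the steps of a Markov chain on a small set of vectors are nearly low-dimensional. The setting is the following.

\paragraph{Assumption D.}
$Y_0,\dots,Y_M$ is a Markov chain, not necessarily homogeneous in time, on a set $S\subset\R^n$ with $\#S\le N$. The seminorms $|\cdot|_{(0)}\le\dots\le|\cdot|_{(M)}$ are $\tau$-regular, and $|z|_{(M)}\le R$ for all $z\in S$.
\medskip

The drift of the chain is $d_s(z):=\E[Y_{s+1}-Y_s\mid Y_s=z]$, with $d_s(z):=0$ if $\Pb(Y_s=z)=0$. Let $\dist_s$ denote distance in $|\cdot|_{(s)}$. For $a<b$, define
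\[
\Delta(a,b):=\sum_{s=a}^{b-1}\E|d_s(Y_s)|_{(s)},\qquad
e_K(a,b):=\E\Big[\inf_{\dim U\le K}\E\big[\dist_b(Y_b,U)\mid Y_a\big]\Big],
\]
where $U$ ranges over linear subspaces. Thus $e_K(a,b)$ measures how well a subspace chosen at time $a$ can capture $Y_b$.

Fix an integer $L\ge2$ and a number $\lambda\ge1$, and let $\nu:=\lceil\tau^2L^2\rceil$. We first study what happens when a time interval is divided into $L$ parts.

\begin{lemma}\label{lem:split}
Suppose that Assumption {\bf D} holds, and let $a=a_0<a_1<\dots<a_L=b$. Then, for every $K\ge0$,
\begin{equation}\label{eq:split}
\sum_{i=0}^{L-1}e_{K+\nu}(a_i,a_{i+1})\le2\lambda\big(e_K(a,b)+\Delta(a,b)\big)+8(b-a)NRe^{-\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
We condition on the value of $Y_a$ and fix a subspace $U$ with $\dim U\le K$. Let $\cF_t$ be generated by $Y_a,\dots,Y_t$. To each pair $\omega=(s,z)$ with $a\le s\le b$ and $z\in S$, attach a vector and a weight:
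\[
x_\omega:=\begin{cases}-d_s(z),&s<b,\\ z-u(z),&s=b,\end{cases}
\qquad m_\omega:=|x_\omega|_{(s)}\le2R.
\]
Here $u(z)$ is a point of $U$ nearest to $z$ in $|\cdot|_{(b)}$. Put
\[
\pi_t(\omega):=\Pb(Y_s=z\mid\cF_t),\qquad
\pi^*_t(\omega):=\max_{a\le j\le t}\pi_j(\omega),\qquad
A_t:=\sum_\omega m_\omega\pi^*_t(\omega).
\]
Let $\Omega_t$ be the set of pairs $(s,z)$ with $s\ge t$. From $\E[Y_b\mid\cF_t]=Y_t+\sum_{s=t}^{b-1}\E[d_s(Y_s)\mid\cF_t]$ and the ordering of the seminorms, we obtain
\begin{equation}\label{eq:rep}
Y_t-\sum_{\omega\in\Omega_t}\pi_t(\omega)x_\omega\in U,\qquad
|x_\omega|_{(t)}\le m_\omega\quad(\omega\in\Omega_t).
\end{equation}
In particular, pairs of weight zero affect none of the distances below, and we discard them.

Consider consecutive times $t=a_i$ and $t'=a_{i+1}$. We split the sum in \eqref{eq:rep} at time $t'$ as $V+V'$, where
\[
V:=\sum_{\omega\in\Omega_{t'}}\min\{\pi_{t'}(\omega),\pi_t^*(\omega)\}\,x_\omega,\qquad
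V':=\sum_{\omega\in\Omega_{t'}}\big(\pi_{t'}(\omega)-\pi^*_t(\omega)\big)_+x_\omega.
\]
The second part satisfies $|V'|_{(t')}\le A_{t'}-A_t$.

We approximate $V$ by sampling. If $A_t=0$, then $V=0$. Otherwise, given $\cF_t$, draw $\omega_1,\dots,\omega_\nu$ with probabilities $m_\omega\pi_t^*(\omega)/A_t$, independently of each other and of the future of the chain. Set
\[
X_j:=\mathbf 1_{\{\omega_j\in\Omega_{t'}\}}\min\Big\{\frac{\pi_{t'}(\omega_j)}{\pi^*_t(\omega_j)},1\Big\}\frac{x_{\omega_j}}{m_{\omega_j}}.
\]
Given $\cF_{t'}$, these vectors are independent and identically distributed, with mean $V/A_t$ and $|X_j|_{(t')}\le1$. By \eqref{eq:type}, the expected distance from $V$ to the span of $x_{\omega_1},\dots,x_{\omega_\nu}$ is at most $\tau A_t/\sqrt\nu\le A_t/L$.

The sample is independent of the future given $\cF_t$. Hence, for each history up to time $t$, some fixed sample achieves this bound on average over the future. Adding its span to $U$ gives an $\cF_t$-measurable subspace $U'$ with $\dim U'\le K+\nu$ and
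\[
\E\big[\dist_{t'}(Y_{t'},U')\mid\cF_t\big]\le\frac{A_t}{L}+\E[A_{t'}-A_t\mid\cF_t].
\]
By the Markov property, the left side is at least the infimum in the definition of $e_{K+\nu}(t,t')$. Since $A_t$ is nonnegative and nondecreasing, the expectations of the right sides sum, over the $L$ intervals, to at most $2\E A_b$.

It remains to bound $\E A_b$. Each $\pi_t(\omega)$ is a martingale in $t$ with values in $[0,1]$. Doob's maximal inequality gives
\[
\E\pi_b^*(\omega)\le e^{-\lambda}+\int_{e^{-\lambda}}^1\frac{\pi_a(\omega)}{x}\,dx=e^{-\lambda}+\lambda\pi_a(\omega).
\]
There are at most $2(b-a)N$ pairs, and so
\[
\E A_b\le\lambda\Big(\E\dist_b(Y_b,U)+\sum_{s=a}^{b-1}\E|d_s(Y_s)|_{(s)}\Big)+4(b-a)NRe^{-\lambda}.
\]
Taking the infimum over $U$ and averaging over $Y_a$ proves \eqref{eq:split}.
\end{proof}

The factor $2\lambda$ in \eqref{eq:split} does not grow with the number of parts, and $\lambda$ need only be logarithmic in $MNR$ to make the last term negligible. We now apply the lemma recursively, down to single steps.

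\begin{theorem}\label{thm:chain}
Suppose that Assumption {\bf D} holds, that $M=L^J$, and that $Y_M=0$. Then
\[
\sum_{s=0}^{M-1}e_{J\nu}(s,s+1)\le2(2\lambda)^J\big(\Delta(0,M)+4MNRe^{-\lambda}\big).
\]
\end{theorem}

\begin{proof}
Divide $[0,M]$ into $L^j$ equal intervals $[a,b]$, and let $E_j$ be the sum of $e_{j\nu}(a,b)$ over them. Then $E_0=0$. With $B:=\Delta(0,M)+4MNRe^{-\lambda}$, Lemma~\ref{lem:split} gives $E_{j+1}\le2\lambda(E_j+B)$. Therefore $E_J\le B\sum_{j=1}^J(2\lambda)^j\le2(2\lambda)^JB$.
\end{proof}

The subspaces in this theorem need not be spanned by points of $S$. The next lemma shows that incoherence can be used nevertheless.

\begin{lemma}\label{lem:cara}
Let $v$ be $(\beta,K+4)$-incoherent with $S$ in a seminorm $|\cdot|$. Let $y\in S$, let $Y$ be a random point of $S$, and put $d:=\E Y-y$. Then, for every subspace $U$ with $\dim U\le K$,
\[
|\ip vd|\le\beta\big(|d|+2\,\E\dist(Y,U)\big).
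\]
\end{lemma}

\begin{proof}
Write each $z\in S$ as $u(z)+r(z)$, with $u(z)\in U$ and $|r(z)|=\dist(z,U)$. The vector $(u(Y),|r(Y)|,\ip vY)$ lies in a space of dimension at most $K+2$. By Carath\'eodory's theorem, it has the same mean for some random point $Y'$ supported on at most $K+3$ points of $S$. Then $d':=\E Y'-y$ is a combination of at most $K+4$ points of $S$, and $\ip v{d'}=\ip vd$. Moreover, $d'-d=\E r(Y')-\E r(Y)$, so $|d'|\le|d|+2\E|r(Y)|$. The claim follows from $|\ip v{d'}|\le\beta|d'|$.
\end{proof}

\section{Analysis of Algorithm 1}

We now describe the adversary. It reads $T$ batches of at most $Q$ points, and it produces a convex function $g_t$ after reading batch $t$. Its parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\lambda:=6\ln(nQ),\qquad N:=2nQ,\qquad L:=\lceil n^{1/J}\rceil,\qquad K:=J\lceil\tau^2L^2\rceil,\\
\beta:=\sqrt{8(K+4)\lambda/m},\qquad\alpha:=5(2\lambda)^J\beta.
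\end{gathered}
\end{equation}
The remaining choices depend on the geometry.

\medskip
\noindent{\bf Euclidean case.} The norm $\|\cdot\|$ is Euclidean, $Q\le\exp(n^{1/50})$, and $1\le T\le n/2$. We set
\[
J:=8,\qquad\tau:=1,\qquad m:=n/2,\qquad u:=1/(8\sqrt T).
\]
The seminorm $|x|_t$ is the distance from $x$ to the span of the directions $v_1,\dots,v_{t-1}$ chosen in earlier rounds. A direction is \emph{admissible} in round $t$ if it is a unit vector orthogonal to this span.

\medskip
\noindent{\bf Cube case.} Here $\|\cdot\|=|\cdot|_t=\|\cdot\|_\infty$ for all $t$. We set
\[
J:=\Big\lceil\sqrt{\ln n/\ln(2\lambda)}\Big\rceil,\quad\tau:=\sqrt{2\ln(2n)},\quad m:=\lceil800(K+4)\lambda(2\lambda)^{2J}\rceil,\quad u:=1/8.
\]
We assume that $m\le n$, put $T:=\lfloor n/m\rfloor$, and fix $T$ disjoint blocks of $m$ coordinates. A direction is \emph{admissible} in round $t$ if its entries are $\pm1/m$ on block $t$ and zero elsewhere.
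\medskip

In both cases the seminorms $|\cdot|_t$ are $\tau$-regular and nonincreasing in $t$, with $|\cdot|_1=\|\cdot\|$. Also, $n\le L^J\le2^Jn\le n^2$. In the cube case, the choice of $m$ gives $\alpha\le1/2$. In the Euclidean case, $\lambda=\cO(n^{1/50})$, $\beta=\cO(\lambda^{1/2}n^{-3/8})$ and $\alpha=\cO(\lambda^{17/2}n^{-3/8})$. In particular, $\lambda\alpha\beta\sqrt n=\cO(\lambda^{10}n^{-1/4})=\cO(n^{-1/20})$. For $n\ge n_0$, we therefore have
\begin{equation}\label{eq:small}
2\lambda\alpha\le1,\qquad2\lambda\alpha\beta\sqrt n\le1\qquad\text{(Euclidean case)},
\end{equation}
and again $\alpha\le1/2$.

\begin{mdframed}
\textbf{Algorithm 1.}\\[0.2cm]
\textbf{Step 0.} Set $S_0:=\{0\}$, $\varphi_0(0):=0$, $W_0:=\emptyset$ and $t:=1$.\\
\textbf{Step 1.} Read batch $t$. Form $S_t$ by adding to $S_{t-1}$ the points $y$ of the batch with $\|y\|\le10$.\\
\textbf{Step 1.1.} Choose an admissible $v_t$ that is $(\beta,K+4)$-incoherent with $S_t\cup W_{t-1}$ in $|\cdot|_t$. In the Euclidean case, choose its sign to minimize
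\[
\sum_{w\in W_{t-1}}\cosh\big(2\lambda\ip w{v_1+\dots+v_t}\big).
\]
\textbf{Step 1.2.} For $x\in\R^n$, define
\begin{equation}\label{eq:phi}
\varphi_t(x):=\min_{Y}\Big\{\E\varphi_{t-1}(Y)+\ip{v_t}{x-\E Y}+\alpha|x-\E Y|_t\Big\},
\end{equation}
where the minimum is over all distributions of a random point $Y\in S_{t-1}$.\\
\textbf{Step 2.} For each $y\in S_t$, choose a subgradient $v_t+w_{t,y}$ of $\varphi_t$ at $y$. Output
\[
g_t:=\max_{y\in S_t}\ell_{t,y},\qquad\ell_{t,y}(x):=\varphi_t(y)+\ip{v_t+w_{t,y}}{x-y},
\]
and set $W_t:=W_{t-1}\cup\{w_{t,y}:y\in S_t\}$. If $t<T$, increase $t$ by one and return to Step 1.
\end{mdframed}

Formula \eqref{eq:phi} makes $\varphi_t$ as large as possible subject to two requirements. Its slopes stay close to $v_t$, and it does not exceed $\varphi_{t-1}$ at the earlier queries. We first check that the steps can be carried out.

\begin{lemma}\label{lem:basic}
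Algorithm 1 is well defined, and the following statements hold.
\begin{itemize}
\item[(a)] $|\ip{w_{t,y}}x|\le\alpha|x|_t$ for all $x$. In particular, each $\ell_{t,y}$ is $3/2$-Lipschitz in $\|\cdot\|$.
\item[(b)] $g_t=\varphi_t$ on $S_t$, and $g_t(0)\le0$.
\item[(c)] $g_s(y)\le g_t(y)$ whenever $y\in S_t$ and $s\ge t$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\#S_t\le N$ and $\#(S_t\cup W_{t-1})\le nN\le e^\lambda/10$. A uniformly random admissible direction satisfies \eqref{eq:tail} for $|\cdot|_t$. In the Euclidean case, this is the bound for spherical caps in dimension $n-t+1\ge m$ \cite[Lemma 2.2]{Ball}. In the cube case, it is Hoeffding's inequality. Lemma~\ref{lem:inc} now provides $v_t$, and a change of sign preserves incoherence.

The expression in \eqref{eq:phi} is jointly convex in $x$ and the distribution of $Y$. Hence $\varphi_t$ is finite and convex, and it has subgradients. The function $\varphi_t-\ip{v_t}{\cdot}$ is a minimum of functions that are $\alpha$-Lipschitz in $|\cdot|_t$. This proves (a), since $v_t$ has dual norm one.

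By convexity, $g_t\le\varphi_t$, with equality on $S_t$. Taking $Y=y$ in \eqref{eq:phi} gives $\varphi_t(y)\le\varphi_{t-1}(y)$ for $y\in S_{t-1}$. The sets $S_t$ increase and contain $0$, so (b) and (c) follow.
\end{proof}

Part (c) will keep the later functions hidden. The essential point is that the values at the queries do not sink, although they may be lowered in every round.

\begin{theorem}\label{thm:floor}
For all $t\le T$ and $y\in S_t$, we have $g_t(y)\ge-n^{-2}$.
\end{theorem}

\begin{proof}
We build a Markov chain that runs backwards through the rounds. Let $Y_0:=y$. For $0\le s<t$, given $Y_s\in S_{t-s}$, draw $Y_{s+1}\in S_{t-s-1}$ from a fixed minimizing distribution in the formula \eqref{eq:phi} for $\varphi_{t-s}(Y_s)$. Then $Y_t=0$. Put $Y_s:=0$ for $t<s\le M:=L^J$, and let $|\cdot|_{(s)}:=|\cdot|_{\max\{t-s,1\}}$. Assumption D holds with $S=S_t$ and $R=10$.

Write $\Delta:=\Delta(0,M)$ and $\delta:=40MNe^{-\lambda}$. Applying \eqref{eq:phi} repeatedly and using $\varphi_0(0)=0$, we obtain
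\[
\varphi_t(y)=\alpha\Delta-\sum_{s=0}^{t-1}\E\ip{v_{t-s}}{d_s(Y_s)}.
\]
Both $Y_s$ and $Y_{s+1}$ lie in $S_{t-s}$, and $v_{t-s}$ is $(\beta,K+4)$-incoherent with this set in $|\cdot|_{(s)}$. We apply Lemma~\ref{lem:cara} conditionally on $Y_s$, use $\dist_s\le\dist_{s+1}$, and then apply Theorem~\ref{thm:chain}. This gives
\[
\sum_{s=0}^{t-1}\E\ip{v_{t-s}}{d_s(Y_s)}
\le\beta\Big(\Delta+2\sum_{s=0}^{M-1}e_K(s,s+1)\Big)
\le5(2\lambda)^J\beta(\Delta+\delta)=\alpha(\Delta+\delta).
\]
Hence $g_t(y)=\varphi_t(y)\ge-\alpha\delta$. Finally, $\alpha\delta\le20n^2\cdot2nQ\cdot(nQ)^{-6}\le n^{-2}$.
\end{proof}

We close the section by finding one point at which all the functions $g_t$ are much lower than at the queries.

\begin{lemma}\label{lem:low}
There is a point $z$ with $\|z\|=1$ such that $g_t(z)\le-4u$ for all $t\le T$.
\end{lemma}

\begin{proof}
Since $\ell_{t,y}(0)\le g_t(0)\le0$, it suffices to ensure that $\ip{v_t+w_{t,y}}z\le-4u$ for all $t$ and $y$. Write $z_t:=v_1+\dots+v_t$.

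In the cube case, take $z:=-mz_T$. Then $\ip{v_t}z=-1$ and $|\ip{w_{t,y}}z|\le\alpha\le1/2$, as required.

In the Euclidean case, take $z:=-z_T/\sqrt T$, and let $\Psi_t:=\sum_{w\in W_t}\cosh(2\lambda\ip w{z_t})$. By Lemma~\ref{lem:basic}(a), each $w_{t,y}$ has norm at most $\alpha$ and is orthogonal to $v_1,\dots,v_{t-1}$. Thus $|\ip{w_{t,y}}{z_t}|\le\alpha$. For $w\in W_{t-1}$, incoherence gives $|\ip w{v_t}|\le\alpha\beta$. The average of $\cosh(a+b)$ and $\cosh(a-b)$ is at most $e^{b^2/2}\cosh a$. The choice of sign in Step 1.1 therefore yields
\[
\Psi_t\le e^{(2\lambda\alpha\beta)^2/2}\,\Psi_{t-1}+N\cosh(2\lambda\alpha).
\]
By \eqref{eq:small}, $\Psi_T\le3TN\le e^\lambda/2$. Hence $|\ip w{z_T}|\le1/2$ for all $w\in W_T$, and so $\ip{v_t+w_{t,y}}z\le-1/(2\sqrt T)=-4u$.
\end{proof}

\section{Global Complexity Analysis}

In this section we turn the output of Algorithm 1 into hard objective functions. We first smooth the functions $g_t$ and chain several runs together, in both geometries at once. For an integer $I\ge1$, put
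\[
\gamma:=\frac{u}{6T},\qquad r:=\frac u{16},\qquad\bar\gamma:=\gamma r^{2(I-1)},\qquad\rho(x):=2\sqrt{1+\|x\|^2}-4.
\]

\begin{lemma}\label{lem:family}
There is a rule that reads $IT$ batches of at most $Q$ points and, after batch $t$, outputs a family $\cP_t$ of convex $2$-Lipschitz functions. These families satisfy $\rho\in\cP_1\subset\dots\subset\cP_{IT}$ and $\#\cP_{IT}\le2IT$. With $F_t:=\max_{P\in\cP_t}P$, the following statements hold.
\begin{itemize}
\item[(a)] $P(0)\le0$ for all $P\in\cP_{IT}$.
\item[(b)] If $y$ is in batch $t$ and $P\in\cP_{IT}\setminus\cP_t$, then $P(y)\le F_t(y)-2\bar\gamma$.
\item[(c)] There is $\bar x$ with $\|\bar x\|\le2$ such that $F_{IT}(y)-F_{IT}(\bar x)\ge3ur^{2(I-1)}$ for every $y$ in the last batch.
\item[(d)] In the Euclidean case, each $P\in\cP_{IT}$ is of class $C^3$. Its second and third derivatives along unit directions are bounded in absolute value by $C/\bar\gamma$ and $C/\bar\gamma^2$.
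\end{itemize}
\end{lemma}

\begin{proof}
We first treat $I=1$. Run Algorithm 1 and let $\cP_t:=\{\rho,P_1,\dots,P_t\}$, where
\[
P_t(x):=\sigma_{\gamma,\lambda}\big((\ell_{t,y}(x))_{y\in S_t}\big)-4t\gamma.
\]
By Lemmas~\ref{lem:smax} and~\ref{lem:basic}, $P_t$ is convex and $3/2$-Lipschitz, and it is within $\gamma$ of $g_t-4t\gamma$. Together with $\rho(0)=-2$, this gives (a).

Let $y$ be in batch $t$ and let $s>t$. If $\|y\|\le10$, Lemma~\ref{lem:basic}(c) gives $P_s(y)\le P_t(y)-2\gamma$. Since $n^{-2}\le\gamma$, Theorem~\ref{thm:floor} gives $P_t(y)\ge-2\gamma-4T\gamma\ge-u$. If $\|y\|>10$, then $\rho(y)\ge2\|y\|-4\ge\frac32\|y\|+1\ge P_s(y)+1$. This proves (b). With $z$ from Lemma~\ref{lem:low}, and since $\rho(z)<-1$, we also have
\begin{equation}\label{eq:stage}
F_t(y)\ge\max\{-u,\,2\|y\|-4\}\quad\text{for $y$ in batch $t$},\qquad F_T(z)\le-4u.
\end{equation}
This proves (c).

For (d), note that adding a constant to all entries adds the same constant to $\sigma$. So $P_t-\ip{v_t}\cdot$ is a smooth maximum of affine functions with slopes of norm at most $\alpha$. Lemma~\ref{lem:smax}(c) bounds its second and third derivatives by $C\lambda\alpha^2/\gamma$ and $C\lambda^2\alpha^3/\gamma^2$, and \eqref{eq:small} applies. The corresponding derivatives of $\rho$ are bounded by an absolute constant.

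For general $I$, we perform this construction in stages $j=0,\dots,I-1$ of $T$ rounds each. Stage $j$ works in the variable $(x-x_j)/r^j$. Each function $P$ that it creates is added to the family as
\begin{equation}\label{eq:scale}
x\mapsto h_j+r^{2j}P\big((x-x_j)/r^j\big).
\end{equation}
Here $x_0:=0$, $h_0:=0$, $x_{j+1}:=x_j+r^jz^{(j)}$ and $h_{j+1}:=h_j-2ur^{2j}$, where $z^{(j)}$ is the point $z$ of stage $j$. The map \eqref{eq:scale} multiplies derivatives of orders one, two and three by $r^j$, $1$ and $r^{-j}$. Hence the Lipschitz bound and (d) persist.

To prove (a) and (b), we measure points and values in the units of stage $j$; that is, we undo \eqref{eq:scale}. We claim that every function from a stage $j'\ge j$ is then at most $2\|x\|$. This holds for the functions of stage $j$ itself. If the claim holds for $j+1$, then every function from a later stage satisfies
\begin{equation}\label{eq:later}
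P(x)\le-2u+2r\|x-z^{(j)}\|\le-2u+2r(\|x\|+1)\le2\|x\|.
\end{equation}
The claim follows by backward induction, and $j=0$ gives (a).

Now let $y$ be a query of stage $j$. If $\|y\|\le3$, then \eqref{eq:later} gives $P(y)\le-3u/2\le-u-2\gamma$. If $\|y\|>3$, it gives $P(y)\le2\|y\|-5$. By \eqref{eq:stage}, the functions of later stages therefore lie at least $2\gamma$ below the current maximum at $y$. The later functions of stage $j$ were treated above. In the original units, the margin is $2\gamma r^{2j}\ge2\bar\gamma$, which proves (b).

Finally, let $\bar x:=x_I$ and $\bar h:=h_{I-1}-4ur^{2(I-1)}$. Then $\|\bar x\|\le\sum_jr^j\le2$. By \eqref{eq:stage}, the functions of the last stage are at most $\bar h$ at $\bar x$. Consider an earlier stage $j$, in its own units. The point $\bar x$ is within $2r$ of $z^{(j)}$, so the functions of this stage are at most $-4u+4r\le-3u$ there. The level $\bar h$ is at least $-2u-4u\sum_{i\ge1}r^{2i}\ge-3u$. Thus $F_{IT}(\bar x)\le\bar h$. On the last batch, \eqref{eq:stage} gives $F_{IT}\ge h_{I-1}-ur^{2(I-1)}$, and (c) follows.
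\end{proof}

\subsection{The Euclidean Case}

We can now prove the main lower bound. Note that the factor $n^{-6\lfloor3k/n\rfloor}$ below equals one for $k<n/3$.

\begin{theorem}\label{thm:main}
Let $n\ge n_0$, $Q\le\exp(n^{1/50})$, $p\in\{0,1,2\}$ and $H,D>0$. For every method that satisfies Assumption {\bf C} with $k$ rounds, there is a function $f$ satisfying Assumptions {\bf A} and {\bf B} such that
\[
f(\hat x)-f^*\ \ge\ c\,n^{-6\lfloor3k/n\rfloor}\cdot
\begin{cases}
HD\,k^{-1/2},&p=0,\\[1mm]
HD^2\,k^{-2},&p=1,\\[1mm]
HD^3\,k^{-7/2}/\ln^2(k+1),&p=2.
\end{cases}
\]
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:family} in the Euclidean case, with $T:=\min\{k+1,\lfloor n/2\rfloor\}$ and $I:=\lceil(k+1)/T\rceil$. Put $q:=4+\ln(2IT)$, so that $q\le C\ln(k+1)$. Define
\[
f_t(x):=\begin{cases}
F_t(x),&p=0,\\
\min_{x'}\big\{F_t(x')+16\|x'-x\|^2/\bar\gamma\big\},&p=1,\\
\sigma_{\bar\gamma,q}\big((P(x))_{P\in\cP_t}\big),&p=2.
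\end{cases}
\]
Each $f_t$ is convex, and $|f_t-F_t|\le\bar\gamma$. Its derivative of order $p$ is $H_p$-Lipschitz, where
\[
H_0=2,\qquad H_1=32/\bar\gamma,\qquad H_2=Cq^2/\bar\gamma^2.
\]
For $p=1$, these are standard properties of the Moreau envelope. For $p=2$, they follow from Lemmas~\ref{lem:smax} and~\ref{lem:family}(d), together with polarization of the third derivative. Moreover, $f_t(0)\le\bar\gamma$ and $f_t(x)\ge2\|x\|-4-\bar\gamma$, so Assumption B holds with radius $3$.

The change of scale $f\mapsto(H/H_p)(D/3)^{p+1}f(3\,\cdot/D)$ does not depend on the queries. We may therefore assume that $H=H_p$ and $D=3$.

Run the method. In round $t$, pass its batch to the rule of Lemma~\ref{lem:family} and answer with the germs of $f_t$. When the method returns $\hat x$, use $\{\hat x\}$ as each of the remaining batches $k+1,\dots,IT$. Let $f:=f_{IT}$.

We claim that $f=f_t$ near every point $y$ of batch $t$. All functions in $\cP_{IT}$ are $2$-Lipschitz. By Lemma~\ref{lem:family}(b), those outside $\cP_t$ are at most $F_t-3\bar\gamma/2$ on the ball of radius $\bar\gamma/8$ around $y$. This proves the claim for $p=0$ and, by Lemma~\ref{lem:smax}(b), for $p=2$. For $p=1$, the minimizing points $x'$ for $F_t$ and for $F_{IT}$ lie within $\bar\gamma/16$ of $x$. So the two envelopes agree within distance $\bar\gamma/16$ of $y$.

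The method is deterministic. When it is run on the fixed function $f$, it therefore makes the same queries and returns the same $\hat x$. By Lemma~\ref{lem:family}(c),
\[
f(\hat x)-f^*\ge3ur^{2(I-1)}-2\bar\gamma\ge2ur^{2(I-1)}.
\]
After division by $H_p3^{p+1}$, the right side is at least $c\,u\gamma^pr^{6(I-1)}$, with an additional factor $q^{-2}$ if $p=2$. To conclude, we observe that $u\gamma^p\ge cT^{-(3p+1)/2}$, $T\le2k$, $r\ge1/n$, and $I-1=\lfloor k/T\rfloor\le\lfloor3k/n\rfloor$.
\end{proof}

For $p=0$ and $p=1$, the subgradient method and the accelerated gradient method have errors $\cO(HDk^{-1/2})$ and $\cO(HD^2k^{-2})$ with one query per round \cite{Nes}. For $k<n/3$, the theorem is thus sharp up to a constant. For $p=2$, known methods can be implemented with forward differences, and this gives the following answer to our initial question.

\begin{corollary}\label{cor:hess}
Let $p=2$, $n\ge n_0$, $n+1\le Q\le\exp(n^{1/50})$ and $\kappa:=HD^3/\varepsilon\ge2$. Let $k^*\ge1$ be the least number of rounds in which a deterministic method, using $Q$ values and gradients per round, guarantees $f(\hat x)-f^*\le\varepsilon$ under Assumptions {\bf A} and {\bf B}. Then
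\[
\frac{c}{\ln n}\min\{\kappa^{2/7},\,n\ln\kappa\}\ \le\ k^*\ \le\ C\min\{\kappa^{2/7},\,n\ln\kappa\}.
\]
\end{corollary}

\begin{proof}
With $k=k^*$, Theorem~\ref{thm:main} gives $\kappa\le Ck^{7/2}\ln^2(k+1)\,n^{6\lfloor3k/n\rfloor}$. If $k<n/3$, this implies $k\ge c\kappa^{2/7}/(\ln n)^{4/7}$. If $k\ge n/3$, it implies $\ln\kappa\le C(k/n)\ln n$. This proves the lower bound.

For the upper bounds, recall that the symmetrized forward-difference matrix with step $h$ approximates the Hessian within $\sqrt nHh$ \cite[Lemma 3.4]{MNSS}. After adding $\sqrt nHh$ times the identity $\mathcal I$, one round of $n+1$ queries gives a matrix $B\succeq0$ with $\|B-\nabla^2f(y)\|\le\delta$, for any prescribed $\delta>0$.

By \cite[Theorem 1]{CHJJS}, accuracy $\varepsilon$ is reached with $\cO(\kappa^{2/7})$ evaluations of $f$ and $\nabla f$ and as many calls to the following subroutine. Given $y$, it returns $s$ and $\mu>0$ such that
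\[
\|\nabla f(y+s)+\mu s\|\le\tfrac12\mu\|s\|,\qquad\mu\le2H\|s\|.
\]
If $\nabla f(y)=0$, we stop. Otherwise, let $s$ solve $(B+2H\|s\|\mathcal I)s=-\nabla f(y)$, and put $\mu:=2H\|s\|$. The residual above is at most $H\|s\|^2/2+\delta\|s\|$, so $\delta\le H\|s\|/2$ suffices. A first round with $\delta=1$ gives a matrix $B_0$. For every $\delta\le1$, we have
\[
\|\nabla f(y)\|\le(\|B_0\|+2+2H\|s\|)\|s\|,
\]
which yields a computable positive lower bound on $\|s\|$. A second round with a small enough $\delta$ then implements the subroutine.

For the other bound, one round at $y=0$ with $\delta=HD$ gives a convex quadratic $\psi$ with $|f-\psi|\le HD^3$ on the ball of radius $D$. The points of this ball at which $\psi$ is within $2HD^3$ of its minimum over the ball form a convex body. This body contains the minimizers of $f$, and $f$ varies on it by at most $4HD^3$. The center-of-gravity method \cite{NY} reaches error $4HD^3(1-1/e)^{j/n}$ on it with $j$ further queries.
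\end{proof}

Thus, for deterministic methods, no choice of points and no enlargement of the batch within the stated range saves more than a logarithmic factor over coordinate differences.

\subsection{The Cube and the Role of Randomness}

We now turn to the problem class of \cite{Nem94}, in which the queries and the output lie in the cube.

\begin{theorem}\label{thm:cube}
Let $n\ge n_0$, $Q\ge1$ and $0<\varepsilon\le1/32$. Suppose that a method satisfies Assumption {\bf C} with $k$ rounds and finds an $\varepsilon$-minimizer of every convex function $f:[-1,1]^n\to[0,1]$ that is $1$-Lipschitz in $\|\cdot\|_\infty$. Then
\[
k\ \ge\ c\,\Big\lfloor n\exp\Big(-C\sqrt{\ln n\,\ln\ln(nQ)}\Big)\Big\rfloor\ln\frac1\varepsilon.
\]
In particular, $k\ge n^{1-o(1)}\ln(1/\varepsilon)$ if $\ln Q\le n^{o(1)}$.
\end{theorem}

\begin{proof}
We may assume that $\ln(nQ)\le n$, since otherwise the right side vanishes for $C\ge1$. In the cube case, \eqref{eq:par} gives $K+4\le C\lambda^2n^{2/J}$. By the choice of $J$,
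\[
\ln m\le C+\frac{2\ln n}{J}+(2J+3)\ln(2\lambda)\le C\sqrt{\ln n\,\ln\ln(nQ)}.
\]
It therefore suffices to prove $k\ge cT\ln(1/\varepsilon)$ when $T=\lfloor n/m\rfloor\ge1$.

Let $I:=1+\lfloor\frac1{14}\log_2\frac1{32\varepsilon}\rfloor$, so that $I\ge c\ln(1/\varepsilon)$. Suppose that $k<IT$. Apply Lemma~\ref{lem:family} to the queries multiplied by two, and answer round $t$ with
\[
f_t(x):=\frac{F_t(2x)+2}{6}.
\]
Use $\{2\hat x\}$ for the remaining batches. Since $-2\le F_t(x)\le2\|x\|_\infty$, each $f_t$ belongs to the stated class. By Lemma~\ref{lem:family}(b), all answers are consistent with $f:=f_{IT}$. As $u=2^{-3}$ and $r=2^{-7}$, part (c) gives
\[
f(\hat x)-f(\bar x/2)\ge2^{-4}\,2^{-14(I-1)}\ge2\varepsilon,
\]
and $\bar x/2$ lies in the cube. This contradiction shows that $k\ge IT$.
\end{proof}

The center-of-gravity method solves this problem with $\cO(n\ln(1/\varepsilon))$ sequential queries, so the exponent of $n$ is optimal. We finish by comparing our bounds with the known randomized methods.

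\begin{corollary}\label{cor:sep}
For methods with polynomially many queries per round, the following statements hold as $n\to\infty$.
\begin{itemize}
\item[(a)] For $p=0$ and $\varepsilon=cHD/\sqrt n$, deterministic methods need at least $n/3$ rounds, while $\widetilde\cO(n^{2/3})$ rounds suffice for a randomized method.
\item[(b)] For the class of Theorem~\ref{thm:cube} and $\varepsilon=1/32$, deterministic methods need $n^{1-o(1)}$ rounds, while $\widetilde\cO(n^{1/3})$ rounds suffice for a randomized method.
\item[(c)] In (a), a method that uses fewer than $n/3-1$ rounds and succeeds with positive probability on every function needs $\Omega(n^{1/50})$ random bits.
\end{itemize}
\end{corollary}

\begin{proof}
The lower bounds in (a) and (b) are Theorems~\ref{thm:main} and~\ref{thm:cube}. For the upper bound in (a), the method of \cite[Theorem 4]{BJLLS} uses $\widetilde\cO(n^{1/3}(HD/\varepsilon)^{2/3})$ rounds. For (b), the method of \cite[Corollary 2.10]{CGJS} uses $\widetilde\cO(n^{1/3}\varepsilon^{-2/3})$ rounds. Both make polynomially many queries at these accuracies.

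For (c), suppose that the method uses at most $b$ random bits. Run it with all $2^b$ seeds side by side, and spend one more round to select the best output. The result is a deterministic method with $2^bQ$ queries per round that always succeeds in fewer than $n/3$ rounds. Theorem~\ref{thm:main} forces $2^bQ>\exp(n^{1/50})$.
\end{proof}

\section{Conclusion}

We have shown that deterministic methods for convex minimization gain almost nothing from parallel queries, throughout the range from the dimension-free rates to the cutting-plane regime. For Lipschitz Hessians, coordinate differences combined with acceleration or cutting planes use the optimal number of rounds up to a factor $\cO(\ln n)$. On the cube, the deterministic exponent in Nemirovski's problem is one. For nonsmooth functions, the polynomial gains of Gaussian smoothing depend on randomness in an essential way.

Three gaps remain. They are the factor $\ln^2(k+1)$ in Theorem~\ref{thm:main} for $p=2$, the factor $\ln n$ in the number of rounds at high accuracy, and the factor $n^{o(1)}$ on the cube. Our lower bounds do not apply to methods with unrestricted randomness.

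\end{document}
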